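# Subject Level Differential Privacy Without Identity Resolution: Optimal Rates for Federated Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning (FL), one person's records may sit with several federation users. Each user can tell which of its own records belong together, but often nobody can match them across users. We determine what this costs. Suppose that each of $n$ subjects has $k$ items, split evenly among $s$ users, and that the server is trusted. For Lipschitz convex losses in dimension $d$ and $N=nk$ i.i.d. items from an arbitrary distribution, the optimal excess population loss under subject level $(\varepsilon,\delta)$-differential privacy is

$$\tilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt d\,(\sqrt k+s)}{\varepsilon N}\Big\}\Big),$$

provided $n$ exceeds $(s/\varepsilon)^3$ by a polylogarithmic factor. Composing privacy loss across users gives $\sqrt{ks}$ in place of $\sqrt k+s$, and full identity resolution gives $\sqrt k$. Thus the price of scattering a subject is additive, and for $s\le\sqrt k$ identity resolution is worth only logarithmic factors. Our algorithm runs in polynomial time, needs no smoothness, and is private on every dataset.

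## 1 Introduction

Differential privacy (DP) in FL may protect a data item, a federation user, or a *subject*: a person whose items are spread over several users. Marathe, Kanani, Peterson and Steele [1] study the third granularity. Their algorithms assume that a user knows the subject of each of its own items, but not that identities are resolved across users. A patient may have a different record number at each hospital, with no reliable way to match them. We call the items of one subject at one user a *fragment*.

Marathe et al. observe that the privacy losses of a subject's fragments accumulate, and name this *horizontal composition*. They leave open the construction of subject level algorithms with high utility. We ask how much of the loss is forced by the missing links between fragments.

We assume a trusted server, or a secure computation that emulates one, and treat everything it broadcasts as public. This differs from [1], where users enforce privacy locally. Trust alone does not remove the problem. A server that cannot match fragments must protect every $s$ fragments that *might* belong to one person, and it cannot clip that person's total contribution.

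Let each fragment have $m$ items, so $k=sm$. Up to logarithms, known methods have a privacy term $\sqrt d/(\varepsilon N)$ multiplied by the following factor.

| Method | Identities needed | Factor |
|---|---|---|
| Group privacy over all of a subject's items | none | $k$ |
| Per-fragment averaging, then composition over fragments | within users | $\sqrt{ks}$ |
| **This paper (optimal)** | **within users** | $\sqrt k+s$ |
| User level DP optimization [2, 3, 4] (optimal) | across users | $\sqrt k$ |

The second row comes from running the algorithm of [4] on fragments with budget $\varepsilon/s$. To our knowledge it was the best available bound. Kato et al. [5] likewise bound a subject's influence by adding the norms of its per-silo updates. Sharper group accounting for DP-SGD [6] still has to allow for perfectly aligned gradients. We gain a factor of order $\sqrt{\min(s,m)}$ over the second row and prove that no further gain is possible, up to logarithms.

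Sublinear dependence on group size is known in two other settings. Bun, Nelson and Stemmer [7] prove it in the local model. Closest to us, Chen et al. [8] and Iverson et al. [9] show that, for samples from $\mathcal N(\mu,I_d)$, corrupting $j$ samples need move a suitable estimate of their sum by only $\tilde O(\sqrt{jd}+j)$. Their estimator is inefficient and relies on isotropy. Our gradients have an arbitrary unknown distribution that changes adaptively during training, and even honest fragments may be strongly aligned.

Our algorithm, *UnlinkedDP*, adds two things to noisy gradient descent.

1. It gives the fragments secret random weights, as in the multiplier bootstrap. This creates extra noise in the directions where many fragments align, and costs no more than ordinary sampling error. Measured against that noise, honest fragments are nearly orthogonal for *every* data distribution.
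2. After each round it silently retires fragments that were not nearly orthogonal. A retired fragment has already leaked something, but only for one round.

We use several existing tools. The robust center follows FriendlyCore [10]. The halting test follows propose-test-release [11] and its use by Asi and Liu [4]. Noise shaped by an empirical covariance appears in [12], stable algorithms for covering problems in [13], and pathwise privacy accounting in [14]. We also use the stability analysis of [15] and fingerprinting arguments [16].

Section 2 gives definitions and the main theorem. Section 3 presents the algorithm and proves its privacy. Section 4 proves the upper and lower bounds on utility loss, and Section 5 concludes. Three auxiliary lemmas are proved in the appendix.

## 2 Subject Level Differential Privacy Without Identity Resolution

There are $s$ users. Each holds $n$ fragments of $m$ items from a domain $\mathcal Z$. These sizes are public, and we take $n$ even. Write $k=sm$ for the number of items per subject, $B=ns$ for the number of fragments, and $N=nk$ for the number of items.

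**Definition 2.1.** Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 2.2.** Datasets are *adjacent* if one is obtained from the other by replacing at most one fragment at each user. An algorithm is *unlinked subject level $(\varepsilon,\delta)$-DP* if its output laws on adjacent datasets are $(\varepsilon,\delta)$-close.

This is the replacement form of the definition in [1], required for every possible matching of fragments to subjects.

Let $W\subset\mathbb R^d$ be closed and convex with diameter at most $M$. Let $\ell(\cdot,z)$ be convex, with subgradients $\nabla\ell$ of norm at most $L$. For utility, the items are i.i.d. from a distribution $\mathcal D$, and $\mathcal L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$. The *excess population loss* of an output $\hat w\in W$ is $\mathbb E\mathcal L(\hat w)-\min_W\mathcal L$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

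**Theorem 2.3.** There is an absolute constant $C$ such that the following hold.

(a) If $n\ge C(s/\varepsilon)^3\ln^{14}(N/\delta)$, then a polynomial time unlinked subject level $(\varepsilon,\delta)$-DP algorithm has, for every $\ell$ and $\mathcal D$, excess population loss at most

$$C\,LM\Big(\frac1{\sqrt N}+\frac{\sqrt d\,(\sqrt k+s)}{\varepsilon N}\ln^{5/2}\frac N\delta\Big).$$

(b) If $n\ge s/\varepsilon^2$ and $\delta\le\varepsilon^2(3sd)^{-10}$, then there is a linear loss on a ball for which every unlinked subject level $(\varepsilon,\delta)$-DP algorithm has, for some $\mathcal D$, excess population loss at least

$$\frac{LM}C\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt d}{\varepsilon N}\Big(\sqrt k+\frac s{\sqrt{\ln(3sd)}}\Big)\Big\}.$$

The algorithm protects *any* $s$ fragments. It therefore also applies to a larger federation in which each subject visits at most $s$ users, with $n$ read as $B/s$. By scaling, we assume $L=1$ from now on.

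## 3 Enforcing Subject Level Differential Privacy

Training has $R$ rounds of $T$ steps. At step $t$ the server poses a query $\phi_t:\mathcal Z\to\mathbb R^d$ with $\|\phi_t\|\le1$, determined by the earlier broadcasts $o_{<t}$. For gradient descent, $\phi_t=\nabla\ell(w_t,\cdot)$. This section does not use convexity.

### 3.1 Secret Reweighting and Pairwise Audits

Let $\Lambda=C_0\ln(NT/\delta)$ for a sufficiently large absolute constant $C_0$. Constants in $O(\cdot)$ do not depend on $C_0$. A quantity is *negligible* if it is at most $(NT)^{O(1)}e^{-\Lambda}$. Assume $n\ge\Lambda^{14}(s/\varepsilon)^3$ and set

$$R=\Big\lceil\frac{s\Lambda^2}\varepsilon\Big\rceil,\quad r=\Lambda\sqrt m,\quad \sigma^2=\frac{RT\Lambda^5(k+s^2)}{\varepsilon^2},\quad \theta=\frac{\varepsilon^2}{R\Lambda^2s^2},\quad \tau^2=\frac{\Lambda^7}{n\theta}.$$

Put $a=Tr^2/\sigma^2\le1$. Substitution gives

$$a\Big(\frac1s+\frac1m\Big)=\frac\theta\Lambda,\qquad \tau\le\frac1\Lambda,\qquad \tau^2sa\le1,\qquad \tau^2sa^2+\frac an\le\frac{2\varepsilon\theta}{\Lambda^9},\qquad R\le\frac n\Lambda.\tag{1}$$

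Let $\mathrm{clip}_\rho$ denote projection onto the centered ball of radius $\rho$.

**Algorithm 1 (UnlinkedDP).** Set $u_i=1$ for each fragment $i\le B$. Draw $\xi_0\sim\mathrm{Lap}(16s/\varepsilon)$. Repeat the following for $R$ rounds.

1. **Reweight.** Draw secret independent $g_1,\dots,g_{B/2}\sim\mathcal N(0,1)$. Set $v_i=\min\{1,2u_i\}$.

2. **Train.** At each of the $T$ steps $t$ of the round:
   - Collect $x_i=\sum_{z\in\text{fragment }i}\phi_t(z)$. Let $f_i$ be the fraction of $j\le B$ with $\|x_i-x_j\|\le r$.
   - Let $q_t=\min\{R,\max\{\sum_i(1-f_i),\sum_i(1-u_i)\}\}$. Halt if $q_t+\mathrm{Lap}(32s/\varepsilon)\ge R/2+\xi_0$.
   - Let $p_i=(2f_i-1)_+$ and $c=\sum_ip_ix_i/\sum_ip_i$, with $c=0$ if all $p_i$ vanish.
   - Let $y_i=\mathrm{clip}_{2r}(x_i-c)$ and $e_l=\mathrm{clip}_r(x_{2l-1}-x_{2l})$.
   - With fresh $\zeta_t\sim\mathcal N(0,I_d)$, broadcast
   $$o_t=\mu_t+\tau\sum_lg_le_l+\sigma\zeta_t,\qquad\text{where }\ \mu_t=Bc+\sum_iv_iy_i.$$

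3. **Audit.** Stack the $T$ values of $y_i$ and of $e_l$ into $Y_i,E_l\in\mathbb R^{dT}$. Set
   $$\Sigma=\sigma^2I+\tau^2\sum_lE_lE_l^\top,\qquad G_{ij}=Y_i^\top\Sigma^{-1}Y_j,\qquad \kappa_{ij}=\min\{1,e^{\Lambda(G_{ij}/\theta-2)}\}.$$
   For each pair $i<j$ in lexicographic order, subtract $\kappa_{ij}\min\{u_i,u_j\}$ from both $u_i$ and $u_j$.

The halting rule is AboveThreshold [17, Theorem 3.23]. If two sequences $(q_t)$ differ by at most $4s$ in each entry, their halting times are $(\varepsilon/2,0)$-close. Except with negligible probability, all its Laplace variables have magnitude below $R/10$.

### 3.2 Stability of the Center and the Weights

Fix datasets $D,D'$ that differ in a set $S$ of at most $s$ fragments. Ignore halting, and evaluate the algorithm on both datasets along the *same* sequence of broadcasts. Primes denote quantities for $D'$. Apart from the noise variables, every quantity is a deterministic function of the dataset and the earlier broadcasts.

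Let $t^*$ be the first step at which $q_t=R$ or $q_t'=R$, or $RT+1$ if there is none. Call a round *complete* if all its steps precede $t^*$.

**Lemma 3.1.** At each step $t<t^*$, we have $\|c-c'\|\le28r/n$. In each dataset, $y_i=x_i-c$ for all but at most $2R$ indices.

*Proof.* We have $\sum_i(1-p_i)\le2\sum_i(1-f_i)<2R$, so at most $2R$ indices have $p_i=0$. If $p_i,p_j>0$, then $f_i,f_j>1/2$. Some point is then within $r$ of both $x_i$ and $x_j$, so $\|x_i-x_j\|\le2r$. Hence $\|x_i-c\|\le2r$ whenever $p_i>0$. This proves the second claim.

Since $4R+s<B$, some $j\notin S$ has $p_j,p_j'>0$. Move the origin to $x_j$. In both datasets, every point of positive weight now has norm at most $2r$. For $i\notin S$ we have $|p_i-p_i'|\le2s/B$. So the numerators of $c$ and $c'$ differ by at most $8sr$. The denominators differ by at most $3s$ and are at least $B/2$. Therefore $\|c-c'\|\le(8sr+6sr)/(B/2)=28r/n$. ∎

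**Lemma 3.2.** For $t\le\min\{t^*,RT\}$ we have $|q_t-q_t'|\le4s$. For $t<t^*$ we have $\|v-v'\|_1\le8s$.

*Proof.* Consider a complete round and $i,j\notin S$. We have $\|Y_i\|\le2\sigma\sqrt a$, and Lemma 3.1 gives $\|Y_i-Y_i'\|\le28\sigma\sqrt a/n$. At most $s$ of the $E_l$ differ, so

$$\|\Sigma^{-1}-\Sigma'^{-1}\|\le\sigma^{-4}\|\Sigma-\Sigma'\|\le\tau^2sa/\sigma^2.$$

By (1), $|G_{ij}-G_{ij}'|=O(\tau^2sa^2+a/n)=O(\varepsilon\theta/\Lambda^9)$. Thus $|\ln(\kappa_{ij}/\kappa_{ij}')|=O(\varepsilon/\Lambda^8)$, and

$$|\kappa_{ij}-\kappa_{ij}'|\le\frac sR\min\{\kappa_{ij},\kappa_{ij}'\}.\tag{2}$$

Now follow $\sum_{i\notin S}|u_i-u_i'|$ through the audits of the complete rounds.

For fixed $\kappa\in[0,1]$, the update of a pair is continuous and piecewise linear. On $\{u_i<u_j\}$ its Jacobian has columns $(1-\kappa,-\kappa)$ and $(0,1)$, and the other piece is symmetric. So the update does not increase $\ell_1$ distances. By (2), a pair outside $S$ therefore increases the discrepancy by at most $s/R$ times the weight it removes in $D'$. The same holds with $D$ in place of $D'$.

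A pair with exactly one end in $S$ removes equal weight from both ends. The total weight in $S$ is initially at most $s$. Over all rounds and both datasets, such pairs add at most $2s$ to the discrepancy.

Including the coordinates in $S$, we obtain

$$\|u-u'\|_1\le3s+\frac sR\min\Big\{\sum_i(1-u_i),\ \sum_i(1-u_i')\Big\}.$$

If the minimum is at least $R$, then $q_t=q_t'=R$. Otherwise $\|u-u'\|_1\le4s$. Since $\sum_i(1-f_i)$ always changes by at most $2s$, both claims follow. ∎

### 3.3 Composition Over Multiple Training Rounds

The same $g$ is used throughout a round, while the queries are adaptive. The following lemma shows that privacy loss can still be charged using the realized covariance.

**Lemma 3.3.** Let $P,Q$ be laws of a finite process $(\omega,o_1,o_2,\dots)$ in which the side information $\omega$ has the same law. Each round draws a fresh hidden standard Gaussian vector $g$. Suppose that

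$$o_t=b_t+A_tg+\sigma\zeta_t\ \text{ under }Q,\qquad o_t=b_t+\Delta_t+A_tg+\sigma\zeta_t\ \text{ under }P,$$

where $b_t,\Delta_t,A_t$ and the event $\{t<t^*\}$ are determined by $(\omega,o_{<t})$. Define the *energy*

$$\mathcal E=\sum_{\text{rounds}}\Delta^\top(\sigma^2I+AA^\top)^{-1}\Delta,$$

where $\Delta$ and $A$ stack the steps of the round that precede $t^*$. If $Q(\mathcal E>\rho)\le\beta$ and $\varepsilon':=\rho/2+\sqrt{2\rho\Lambda}\le1$, then the two laws of $(\omega,o_{<t^*})$ are $(\varepsilon',O(\beta+e^{-\Lambda}))$-close.

The proof is in the appendix.

### 3.4 Composing Across Federation Users

**Theorem 3.4.** For any two datasets that differ in at most $s$ fragments, the laws of the entire transcript of UnlinkedDP, including its halting time, are $(\varepsilon,\delta)$-close.

*Proof.* Let $J$ be the set of $l$ for which $2l-1$ or $2l$ lies in $S$. Take the variables $(g_l)_{l\in J}$ of all rounds as side information. Let $P,P'$ be the laws of the runs on $D,D'$ without halting. Let $Q$ be the run on $D$ with the terms $l\in J$ omitted from the broadcasts.

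All three processes have the same hidden noise $\tau\sum_{l\notin J}g_le_l$. In a complete round, the matrix in Lemma 3.3 is

$$\Sigma_0=\sigma^2I+\tau^2\sum_{l\notin J}E_lE_l^\top.$$

Since $\tau^2sa\le1$, we have $\Sigma_0^{-1}\preceq2\Sigma^{-1}$ and $\Sigma_0^{-1}\preceq2\Sigma'^{-1}$. Relative to $Q$, the shift of $P$ is $\tau\sum_{l\in J}g_le_l$. The shift of $P'$ is $\tau\sum_{l\in J}g_le_l'+\mu_t'-\mu_t$. Energy is a squared norm, so we may bound the pieces separately.

*The omitted noise.* Under $Q$, the side information is independent of the broadcasts. Given the broadcasts, $\sigma^{-2}\sum_t\|\tau\sum_{l\in J}g_le_l\|^2$ is a nonnegative Gaussian quadratic form with mean at most $\tau^2Rsa$. Except with negligible probability it is $O(\Lambda\tau^2Rsa)=O(Rsa)$. The same holds with $e_l'$.

*Decomposing the mean.* Put $\bar v_i=\min\{v_i,v_i'\}$ for $i\notin S$ and $\bar v_i=0$ for $i\in S$. Let $\alpha=v-\bar v$ and $\alpha'=v'-\bar v$. Before $t^*$, these vectors lie in $[0,1]^B$ and have $\ell_1$ norm at most $9s$, by Lemma 3.2. We have

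$$\mu_t-\mu_t'=\sum_i\alpha_iy_i-\sum_i\alpha_i'y_i'+\Big[\sum_i(1-\bar v_i)(c-c')+\sum_i\bar v_i(y_i-y_i'+c-c')\Big].$$

Here $\sum_i(1-\bar v_i)\le2R+s$. By Lemma 3.1, the last sum has at most $4R$ nonzero terms, each of norm at most $2\|c-c'\|$. So the bracket has norm $O(Rr/n)=O(r)$, and its total energy is $O(Ra)$.

*The main term.* Consider $\sum_i\alpha_iY_i$ in a complete round. The primed sum is symmetric. Let $H$ be the set of fragments whose weight $u_i$ falls to zero in this round's audit.

If $i\ne j$ lie outside $H$ and $\alpha_i,\alpha_j>0$, then both weights are positive after the audit. This forces $\kappa_{ij}<1$, that is, $G_{ij}<2\theta$. Also $|G_{ij}|\le4a$ for all $i,j$. Hence

$$\Big\|\sum_{i\notin H}\alpha_iY_i\Big\|_{\Sigma^{-1}}^2\le36sa+162s^2\theta,\qquad\Big\|\sum_{i\in H}\alpha_iY_i\Big\|_{\Sigma^{-1}}^2\le4a\min\{9s,|H|\}^2.$$

The sets $H$ of different rounds are disjoint. Excluding the last complete round, their sizes sum to less than $R$, because $q_t<R$ during that round. So the second terms sum to $O(sRa+s^2a)$.

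At most one round is cut short by $t^*$. Its steps before $t^*$ satisfy $\|\mu_t-\mu_t'\|=O(sr)$, so they contribute energy $O(s^2a)$.

*Conclusion.* Since $s\le R$ and $a\le s\theta$, both total energies are $O(Rs^2\theta)=O(\varepsilon^2/\Lambda^2)$, except with negligible $Q$-probability. Apply Lemma 3.3 to $(P,Q)$ and to $(P',Q)$. In each case $\varepsilon'=O(\varepsilon/\sqrt\Lambda)\le\varepsilon/4$. So the laws of $o_{<t^*}$ under $P$ and $P'$ are $(\varepsilon/2,\text{negligible})$-close.

The values $q_t,q_t'$ up to step $t^*$ are functions of $o_{<t^*}$, and differ by at most $4s$. Running the halting rule on them costs a further $\varepsilon/2$. If $t^*\le RT$, both values at $t^*$ are at least $R-4s\ge3R/4$, so both runs have halted by $t^*$ except with negligible probability. Outside that event, the transcript is a function of $o_{<t^*}$ and the halting time. For large $C_0$, the negligible terms total at most $\delta$. ∎

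## 4 Utility Loss

### 4.1 Behavior on Independent Data

Let the items be i.i.d. from any $\mathcal D$. Define the *ideal process*, which has no clipping, audits or halting, by

$$o_t=\sum_i\lambda_ix_i+\sigma\zeta_t,\qquad\lambda_{2l-1}=1+\tau g_l,\quad\lambda_{2l}=1-\tau g_l.\tag{3}$$

The weights $\lambda_i$ average to $1$. By (1), they all lie in $[0,2]$ except with negligible probability.

**Theorem 4.1.** For every $\mathcal D$ and every rule for choosing queries, UnlinkedDP and the ideal process, run with the same data and noise, make identical broadcasts except with negligible probability.

We use Hoeffding's inequality in Hilbert space [18, Theorem 3.5]. A sum of $m$ independent centered vectors of norm at most $b$ has norm above $x$ with probability at most $2e^{-x^2/(2mb^2)}$. So for a fragment independent of $\phi_t$, except with negligible probability,

$$\|x_i-m\,\mathbb E_{z\sim\mathcal D}\phi_t(z)\|\le r/2.\tag{4}$$

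For a set $A$ of fragments, let $Q_A$ be the ideal process with $x_i$ replaced by $m\,\mathbb E_z\phi_t(z)$ in (3) for each $i\in A$. Under $Q_A$, the fragments in $A$ are independent of the broadcasts and the other fragments jointly.

**Lemma 4.2.** If $|A|\le4$, the joint laws of the dataset and the broadcasts under the ideal process and under $Q_A$ are $(1,\text{negligible})$-close. Consequently, in the ideal process, (4) holds for all $i,t$ except with negligible probability.

*Proof.* Apply Lemma 3.3 with no stopping and no hidden noise, taking the dataset and all the $g_l$ as side information. Under $Q_A$, except with negligible probability, (4) holds at all steps for all $i\in A$, and all $\lambda_i\in[0,2]$. Each shift then has norm at most $4r$, so the energy is at most $16Ra=O(\Lambda^{-2})$. For the consequence, take $A=\{i\}$ and use a union bound. ∎

Fix a round. Let $\Phi(z)\in\mathbb R^{dT}$ stack its centered queries $\phi_t(z)-\mathbb E_z\phi_t(z)$. Put

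$$X_i=\sum_{z\in\text{fragment }i}\Phi(z),\qquad\Gamma=m\,\mathbb E_{z\sim\mathcal D}\,\Phi(z)\Phi(z)^\top.$$

The matrix $\Gamma$ is a function of the broadcasts. In the rest of this subsection, $E_l=X_{2l-1}-X_{2l}$, and $\Sigma$ is formed from these vectors. When (4) always holds, they agree with those of Algorithm 1. For positive definite $V$, let

$$\psi(V)=\|\Gamma^{1/2}V^{-1}\Gamma^{1/2}\|_F^2,\qquad\psi_*=\theta^2/\Lambda^6.$$

The function $\psi$ is nonincreasing in the semidefinite order. Since $\tau\le1$, we have $\psi_*\ge n^{-2}$.

The next lemma says that the reweighting noise covers the large directions of $\Gamma$, although the queries were chosen using the same data.

**Lemma 4.3.** In the ideal process, $\psi(\Sigma)<\psi_*$ except with negligible probability.

*Proof.* Let $V_l=\sigma^2I+\tau^2\sum_{j\le l}E_jE_j^\top$ and $F_l=\operatorname{tr}(V_l^{-1}\Gamma)\in[0,a]$. Let $\chi_l$ indicate that $\psi(V_l)\ge\psi_*$. Both $F_l$ and $\chi_l$ are nonincreasing in $l$. The Sherman–Morrison formula gives

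$$F_{l-1}-F_l=\tau^2\,\frac{E_l^\top V_{l-1}^{-1}\Gamma V_{l-1}^{-1}E_l}{1+\tau^2E_l^\top V_{l-1}^{-1}E_l}.$$

Work under $Q_A$ with $A=\{2l-1,2l\}$, and condition on the broadcasts and the other fragments. The numerator of the fraction has mean $2\psi(V_{l-1})$, and it never exceeds $(4m^2T/\sigma^2)\,a\le m$. By (4), the denominator is at most $2$ except with negligible probability. So if $\chi_{l-1}=1$, the conditional mean of $F_{l-1}-F_l$ is at least $\tau^2\psi_*/2$.

Apply Lemma 4.2 to the $[0,1]$-valued variables $\chi_{l-1}(F_{l-1}-F_l)/a$ and $\chi_{l-1}$. In the ideal process this gives

$$\mathbb E\big[\chi_{l-1}(F_{l-1}-F_l)/a\big]\ge\gamma\,\mathbb E\chi_{l-1}-\text{negligible},\qquad\gamma=\frac{\tau^2\psi_*}{2e^2a}.$$

Let $U_l=\chi_lF_l/a$. Then $U_l\le\chi_l$ and $U_l\le U_{l-1}-\chi_{l-1}(F_{l-1}-F_l)/a$. Hence

$$\mathbb EU_l\le(1-\gamma)\,\mathbb EU_{l-1}+\text{negligible}.$$

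By (1), $\gamma B/2=\Lambda s\theta/(4e^2a)\ge\Lambda^2/(4e^2)\ge\Lambda$. So $\mathbb EU_{B/2}$ is negligible. If $\chi_{B/2}=1$, then $U_{B/2}\ge F_{B/2}\ge\sqrt{\psi_*}\ge1/n$. Markov's inequality finishes the proof. ∎

**Lemma 4.4.** Let $X,X'$ be independent copies of a sum of $m\le e^\Lambda$ i.i.d. centered vectors, each of squared norm at most $b$. With probability at least $1-e^{-\Lambda}$,

$$|\langle X,X'\rangle|=O\big(\Lambda^2(\|\operatorname{Cov}X\|_F+b)\big).$$

The proof is in the appendix.

*Proof of Theorem 4.1.* Fix a round and $i\ne j$. Let $A$ be the union of the pairs $\{2l-1,2l\}$ that contain $i$ or $j$. Let $\Sigma_A$ be $\Sigma$ with those pairs omitted.

Under $Q_A$, condition on the broadcasts and the other fragments, and apply Lemma 4.4 to $\Sigma_A^{-1/2}X_i$ and $\Sigma_A^{-1/2}X_j$. Their covariance has Frobenius norm $\sqrt{\psi(\Sigma_A)}$. By (1), we may take $b=4T/\sigma^2=4a/(\Lambda^2m)\le4\theta/\Lambda^3$. Except with negligible probability, therefore,

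$$\psi(\Sigma_A)\le4\psi_*\quad\text{implies}\quad|X_i^\top\Sigma_A^{-1}X_j|=O(\theta/\Lambda).$$

Lemma 4.2 transfers this statement to the ideal process.

When (4) always holds, $\Sigma_A^{-1}\preceq2\Sigma^{-1}$, so Lemma 4.3 supplies the hypothesis. Replacing $\Sigma_A$ by $\Sigma$ then changes the inner product by at most $2\tau^2a^2=O(\theta/\Lambda)$. By a union bound, except with negligible probability, (4) always holds and $|X_i^\top\Sigma^{-1}X_j|=O(\theta/\Lambda)$ for all $i\ne j$ in all rounds.

Evaluate Algorithm 1 along such an ideal run. All $f_i$ equal $1$, the center $c$ is the plain average, and nothing is clipped. Thus $Y_i=X_i-\frac1B\sum_jX_j$. Expanding the inner product gives, for $i\ne j$,

$$|G_{ij}|\le O(\theta/\Lambda)+3a/B\le\theta.$$

Hence $\kappa_{ij}\le e^{-\Lambda}$, and the audits remove total weight at most $RB^2e^{-\Lambda}\le1/2$. So $v_i=1$ and $q_t\le1/2$ throughout, and the algorithm does not halt except with negligible probability. By induction on $t$, its broadcasts equal (3). ∎

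### 4.2 Utility Loss for UnlinkedDP

*Proof of Theorem 2.3(a).* Take $T=N^2$, so that $\Lambda\le3C_0\ln(N/\delta)$, and let $K=RT$. Run UnlinkedDP with

$$\phi_t=\nabla\ell(w_t,\cdot),\qquad w_{t+1}=\Pi_W(w_t-\eta\,o_t/N),$$

starting from any fixed $w_1\in W$. Output the average of $w_1,\dots,w_K$, or $w_1$ if the algorithm halts. This uses polynomially many arithmetic operations, subgradients and projections. Privacy is Theorem 3.4.

By Theorem 4.1, at an additive cost of $M/N$ we may analyze the ideal process, conditioned on weights $\lambda_i$ that all lie in $[0,2]$. These weights are independent of the data. Give each item the current weight of its fragment, and put

$$\hat{\mathcal L}_t=\frac1N\sum_z\lambda_z\,\ell(\cdot,z).$$

This function is convex, and $o_t/N$ is a subgradient of it at $w_t$, of norm at most $1$, plus independent noise. For a population minimizer $w^*$, the usual expansion of $\|w_{t+1}-w^*\|^2$ gives

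$$\frac1K\sum_t\mathbb E\big[\hat{\mathcal L}_t(w_t)-\hat{\mathcal L}_t(w^*)\big]\le\frac{M^2}{2\eta K}+\frac\eta2\Big(1+\frac{d\sigma^2}{N^2}\Big).$$

Also $\mathbb E\hat{\mathcal L}_t(w^*)=\mathcal L(w^*)$.

For generalization we follow [15]. Replace one item, keep the same noise, and let $h_t$ be the distance between the two iterates. Monotonicity of the subgradients of the shared items gives

$$h_{t+1}^2\le h_t^2+4\eta^2+8\eta h_t/N.$$

Hence $\max_th_t\le2\eta\sqrt K+8\eta K/N\le10\eta K/N$, using $K\ge N^2$. Resampling each item in turn shows that $\mathbb E[\mathcal L(w_t)-\hat{\mathcal L}_t(w_t)]\le10\eta K/N$.

By convexity, the excess population loss of the ideal process is at most

$$\frac{M^2}{2\eta K}+\eta K\Big(\frac{11}N+\frac{\Lambda^5d\,(k+s^2)}{2\varepsilon^2N^2}\Big).$$

Choosing $\eta$ to balance the two terms proves the claim. ∎

### 4.3 Utility Loss for Any Algorithm

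We use the following form of the fingerprinting argument, proved in the appendix.

**Lemma 4.5.** Let $\vartheta\sim\mathcal N(0,\alpha^2I/d)$. Given $\vartheta$, let $x_1,\dots,x_h$ be i.i.d. $\mathcal N(\vartheta,\nu^2I)$. Let $w$ be a randomized function of $x_1,\dots,x_h$ with $\|w\|\le1$, and put $Z_j=\langle w,x_j-\vartheta\rangle/\nu$. Then

$$\mathbb E\langle w,\vartheta\rangle=\frac{\alpha^2}{d\nu}\sum_j\mathbb EZ_j.$$

Suppose also that $w$ is $(\varepsilon',\delta')$-DP with respect to $x_j$.

1. If $\delta'\le1/d$, then $\mathbb EZ_j\le\sqrt{2\varepsilon'}+4$.
2. If $\varepsilon'\le1$ and $\delta'\le\varepsilon'^2/(16d)$, then $\mathbb EZ_j\le2\varepsilon'$.

*Proof of Theorem 2.3(b).* By scaling, let $W$ be the unit ball, and let $\ell(w,z)=-\langle w,\mathrm{clip}_1(z)\rangle$. With $\bar z=\mathbb E_{\mathcal D}\,\mathrm{clip}_1(z)$, the excess loss of $w$ is $\|\bar z\|-\langle w,\bar z\rangle$. It suffices to prove the three terms separately.

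The term $N^{-1/2}$ is the classical nonprivate bound: take items equal to plus or minus a fixed unit vector, with bias $\pm1/(4\sqrt N)$. For the other two terms we use $\mathbb E\|\vartheta\|\ge\mathbb E\|\vartheta\|_1/\sqrt d\ge3\alpha/4$.

*The term $\sqrt k$.* Let $\alpha=\min\{1/16,\sqrt{dk}/(32\varepsilon N)\}$ and $\mathcal D=\mathcal N(\vartheta,I/(16d))$. Let $x_j$ be the average of the $k$ items in the $j$th fragments of all users. Then $h=n$ and $\nu=1/(4\sqrt{dk})$.

Given $x_j$, the law of those items does not depend on $\vartheta$. So the output is an $(\varepsilon,\delta)$-DP function of $x_1,\dots,x_n$. Lemma 4.5 gives $\mathbb E\langle w,\vartheta\rangle\le2\varepsilon n\alpha^2/(d\nu)\le\alpha/4$.

By symmetry, $\bar z$ is a multiple of $\vartheta$. The Jacobian of $\mathrm{clip}_1$ is positive semidefinite, and equals $I$ inside the ball. Also $\|z-\vartheta\|\le1/2$ with probability at least $3/4$. Integrating along the segment from $0$ to $\vartheta$ shows that the multiple is at least $3/4$ when $\|\vartheta\|\le1/2$. The average excess loss is therefore at least

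$$\tfrac34\,\mathbb E\big[(\|\vartheta\|-\langle w,\vartheta\rangle)\mathbf 1_{\|\vartheta\|\le1/2}\big]\ge\tfrac34\big(\tfrac34\alpha-\tfrac14\alpha-4\alpha^2\big)\ge\tfrac3{16}\alpha.$$

This part holds even with resolved identities, as in [2].

*The term $s$.* Let $\Lambda_0=\ln(3sd)$ and $h=\lfloor\min\{\varepsilon nm,\ c_0\sqrt{d/\Lambda_0}\}\rfloor$ for a small constant $c_0$. Note that $\varepsilon nm\ge1$. If $h=0$, then $d=O(\Lambda_0)$. Since $s/\varepsilon\le\sqrt N$, the term is then $O(N^{-1/2})$ and is already covered.

Otherwise take $\alpha=1/16$ and $\nu=\alpha/\sqrt d$, and draw $x_1,\dots,x_h$ as in Lemma 4.5. Let $\mathcal D$ put mass $\pi=1/(\varepsilon nm)$ on each $x_j$ and the remaining mass on $0$.

The pattern recording which items equal which $x_j$ is independent of $(\vartheta,x)$. Each user has a binomial number of copies of $x_j$, with mean $1/\varepsilon$. Let $p=\lceil6\Lambda_0/\varepsilon\rceil$. By a Chernoff bound, no user has more than $p$ copies, except with probability $s2^{-p}\le1/d$.

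Given such a pattern, $x_j$ can be changed by a chain of $p$ adjacent datasets. By group privacy, the output is $(p\varepsilon,pe^{p\varepsilon}\delta)$-DP in $x_j$. Here $p\varepsilon\le7\Lambda_0$, and $pe^{p\varepsilon}\delta\le1/d$ by the assumption on $\delta$. Given any other pattern, the mean of $Z_j$ is at most $\sqrt d$. So Lemma 4.5 gives $\mathbb EZ_j\le O(\sqrt{\Lambda_0})$.

Writing $\bar x$ for the average of the $x_j$, we get for small $c_0$

$$\mathbb E\langle w,\bar x\rangle=\Big(\frac{\alpha^2}{d\nu}+\frac\nu h\Big)\sum_j\mathbb EZ_j\le\frac{\alpha(h+1)}{\sqrt d}\,O(\sqrt{\Lambda_0})\le\frac\alpha4.$$

By Jensen's inequality, $\mathbb E\|\bar x\|\ge3\alpha/4$. Clipping moves $\bar x$ by at most $\mathbb E(\|x_1\|-1)_+\le\mathbb E\|x_1\|^2/4=\alpha^2/2$ in expectation. Since $\pi=s/(\varepsilon N)$, the average excess loss is at least

$$h\pi\Big(\frac\alpha2-\alpha^2\Big)=\Omega\Big(\min\Big\{1,\ \frac{s\sqrt d}{\varepsilon N\sqrt{\Lambda_0}}\Big\}\Big).\qquad∎$$

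## 5 Conclusion

With a trusted server, splitting a subject's $k$ items into $s$ unlinked fragments changes the optimal privacy factor from $\sqrt k$ to $\sqrt k+s$, up to logarithms. Identities within a user are essential: when every item is its own fragment, the factor is $k$, and group privacy is optimal in the worst case. Identities across users are unnecessary once fragments have at least $s$ items.

The result is theoretical, and we have not optimized its logarithms or running time. The utility guarantee assumes i.i.d. items, equal fragment sizes, and roughly $(s/\varepsilon)^3$ subjects. We do not know the smallest number of subjects that suffices, or the optimal rate when subjects have different distributions.

## Appendix A: Additional Proofs

**Proof of Lemma 3.3.** Within a round, the posterior of $g$ given the past is Gaussian. Under both laws its precision is $\Omega_t=I+\sigma^{-2}\sum_{j<t}A_j^\top A_j$, where sums run over the current round. So, given the past, $o_t$ is Gaussian under both laws, with covariance $V_t=\sigma^2I+A_t\Omega_t^{-1}A_t^\top$. The two conditional means differ by

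$$h_t=\Delta_t-\sigma^{-2}A_t\Omega_t^{-1}\sum_{j<t}A_j^\top\Delta_j.$$

For deterministic $A_t$ and $\Delta_t$, the chain rule for Kullback–Leibler divergence gives

$$\sum_th_t^\top V_t^{-1}h_t=\Delta^\top(\sigma^2I+AA^\top)^{-1}\Delta.$$

This is an algebraic identity in $(A_t,\Delta_t)$, so it also holds along every adaptive path. Thus $\mathcal E=\sum_{t<t^*}h_t^\top V_t^{-1}h_t$.

Define $\tilde P$ by adding $h_t$ to the conditional mean of $Q$ only while $t<t^*$ and the energy through step $t$ is at most $\rho$. That condition is determined by the past. Under $\tilde P$, the variable $\ln(d\tilde P/dQ)$ is a martingale with conditionally Gaussian increments of total conditional variance at most $\rho$, plus half that variance. So it exceeds $\varepsilon'$ with probability at most $e^{-\Lambda}$. The same holds with $\tilde P$ and $Q$ exchanged. Hence they are $(\varepsilon',e^{-\Lambda})$-close.

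It follows that $\tilde P(\mathcal E>\rho)\le e\beta+e^{-\Lambda}$. On $\{\mathcal E\le\rho\}$, the densities of $(\omega,o_{<t^*})$ under $P$ and $\tilde P$ agree. Their total variation distance is therefore at most $e\beta+e^{-\Lambda}$, which proves the lemma. ∎

**Proof of Lemma 4.4.** We use Rosenthal's inequality in Hilbert space [18, Theorem 4.1]. For independent centered $W_j$ and $p\ge2$,

$$\Big\|\sum_jW_j\Big\|_{L_p}\le O(p)\Big[\Big(\sum_j\mathbb E\|W_j\|^2\Big)^{1/2}+\big\|\max_j\|W_j\|\big\|_{L_p}\Big].$$

Write $X=\sum_j\xi_j$ and $V=\operatorname{Cov}X$. Take $p=\Lambda$, so that $m^{1/p}\le e$. Applying the inequality conditionally on $X'$ gives

$$\|\langle X,X'\rangle\|_{L_p}\le O(p)\big(\|V^{1/2}X'\|_{L_p}+\|\langle\xi_1,X'\rangle\|_{L_p}\big).$$

Apply it again to each term, conditioning on $\xi_1$ in the second. The first term is $O(p)(\|V\|_F+\sqrt{b\|V\|})$, and the second is $O(p)(\sqrt{b\|V\|}+b)$. Since $\sqrt{b\|V\|}\le\|V\|_F+b$, Markov's inequality for the $p$th moment gives the claim. ∎

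**Proof of Lemma 4.5.** The posterior mean $\hat\vartheta=\mathbb E[\vartheta\mid x]$ satisfies $(d/\alpha^2)\hat\vartheta=\nu^{-2}\sum_j(x_j-\hat\vartheta)$. Given $x$, the output $w$ is independent of $\vartheta$. Taking inner products with $w$ and then expectations proves the identity.

Let $Z'$ be defined like $Z_j$, but with $w$ computed after resampling $x_j$. Given that output and $\vartheta$, the variable $Z'$ is centered Gaussian with variance at most $1$. Also $\mathbb EZ_j^2\le d$. Put $\beta(t)=\min\{\delta',d/t^2\}$, so that $\int_0^\infty\beta=2\sqrt{d\delta'}$. Privacy and Chebyshev's inequality give, for $t>0$,

$$\Pr[Z_j>t]\le e^{\varepsilon'}\Pr[Z'>t]+\beta(t),\qquad\Pr[Z_j<-t]\ge e^{-\varepsilon'}\Pr[Z'<-t]-\beta(t).$$

For part 1, integrate the first bound over $t\ge\sqrt{2\varepsilon'}$, using $\Pr[Z'>t]\le e^{-t^2/2}$. This gives $\mathbb EZ_j\le\sqrt{2\varepsilon'}+\sqrt{\pi/2}+2$.

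For part 2, integrate the difference of the two bounds over $t>0$:

$$\mathbb EZ_j\le\frac{e^{\varepsilon'}-e^{-\varepsilon'}}{\sqrt{2\pi}}+4\sqrt{d\delta'}\le2\varepsilon'.\qquad∎$$
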